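# The largest gain of targeting in duopolies over social networks of bounded weighted degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the marketing duopoly of Varma, Morărescu, Lasaulce and Martin, the gain of targeting (GoT) is the relative benefit of best responding, instead of advertising uniformly, against a rival who advertises uniformly. We determine how close the GoT can come to its trivial ceiling at horizon $T$. We assume that the agents share the same initial opinion, and that each gives total weight at most $A$ to the others and receives total weight at most $D$. For fixed $A/D$ and fixed market parameters per agent, we find the smallest gap up to constant factors, and one explicit hierarchy attains it at every horizon. If $A\ge D/2$, this hierarchy is the binary tree. Apart from explicit terms due to the population size and the spending cap per agent, the gap then has order $\sqrt{1+DT}\,e^{-DT/4}$ when only the budget limits spending, and the square root of this when spending also has a price. The exponent changes form at $A/D=1/2$ and, with a price, again at $A/D\approx0.2847$.

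## I. Introduction

A firm that knows the social network of its consumers can concentrate its advertising on those who sway the others. Varma, Morărescu, Lasaulce and Martin [1] model this for two competing firms. They summarize the network by the agent influence power (AIP), determine the best responses and the Nash equilibrium, and introduce the gain of targeting (GoT). Their simulations use a prescribed two-valued AIP, interpreted as a union of stars, and show that the GoT grows with the disparity of the AIP. However, an AIP has to be produced by a network in finite time. This leaves open how large the GoT can be, and on which networks.

Competitive allocation of advertising goes back to [2]. It is studied on networks in [3], [4], and the model of [1] is extended to repeated campaigns in [5]. The effect of the horizon on optimal targets in voter dynamics is examined in [6]. The value of network information is studied in [7], [8] for a single firm that seeds a cascade.

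The closest work on the network side is by Bullo, Fagnani and Franci [9], who study the wisdom of crowds in finite time. They bound influence by powers of the largest column sum, and they use a binary tree to concentrate influence in logarithmic time. In our setting, column and row sum bounds show that the gap between the GoT and its ceiling is at least of order $e^{-\min\{A,D\}T}$. We know of no better earlier bound, and this exponent is never the right one.

In this paper, we maximize the GoT over all directed networks with weighted degree bounds $A$ and $D$, for a common initial opinion. There are three contributions. We prove an **upper bound on the GoT for every such network**, with the exact exponent and the exact polynomial factor in $T$. We construct a **single hierarchy that matches this bound at all horizons**, up to a constant factor in the gap. We show that **unions of stars are far from optimal**, since their gap shrinks at most polynomially in $T$. The main tool is a lower bound on the probability that a random walk has not yet reached a small set of agents.

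**Notation.** For $v\in\mathbb R^N$, we write $\langle v\rangle=\frac1N\sum_n v_n$. Functions of vectors act entrywise. We write $P_\mu(k)=e^{-\mu}\mu^k/k!$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem statement

We use the model of [1], with two firms and agents $\mathcal V=\{1,\dots,N\}$, where $N\ge2$.

### A. Campaign model

Every agent starts with the same opinion $\bar x\in(0,1)$ in favor of Firm 1, as in the GoT experiment of [1]. Any gain is therefore due to the network. If Firm $i$ spends $a_{i,n}$ on agent $n$, this opinion becomes
$$x_n(0^+)=\frac{\bar x+a_{1,n}}{1+a_{1,n}+a_{2,n}}.$$

Firm $i$ has budget $w_iN$, with $w_1>0$ and $w_2\ge0$. Firm 2 uses the uniform budget allocation (UBA), $a_{2,n}=w_2$. Firm 1 chooses its allocation in
$$\mathcal A=\{a\in[0,b]^N:\ \langle a\rangle\le w_1\},$$
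where the cap satisfies $w_1\le b\le w_1N$.

### B. Network model

Agent $m$ gives weight $\Omega_{m,n}\ge0$ to agent $n$, and $\Omega_{n,n}=0$. Let $d_m=\sum_n\Omega_{m,n}$ and $\mathbf L=\operatorname{diag}(d)-\Omega$. After the campaign, $\dot x=-\mathbf Lx$. The AIP at horizon $T>0$ is $\rho=1_N^\top e^{-\mathbf LT}$.

**Definition 1.** Let $A\in(0,\infty]$ and $D\in(0,\infty)$. A network is *admissible* if the row sums of $\Omega$ are at most $A$ and its column sums are at most $D$.

Thus $A$ limits the attention that an agent pays, and $D$ limits its audience. The choice $A=\infty$ restricts audiences only.

Consider the random walk that starts at a uniformly chosen agent and jumps from $m$ to $n$ at rate $\Omega_{m,n}$. It is at $n$ at time $T$ with probability $\rho_n/N$. Also, $e^{-\mathbf LT}\le e^{\Omega T}$ entrywise. Hence
$$\langle\rho\rangle=1,\qquad 0<\rho_n\le\min\{N,e^{DT}\}.\tag{1}$$

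### C. Revenue and gain of targeting

We normalize the revenue per consumer to one and let $\lambda\ge0$ be the price of advertising. Put $y=1-\bar x+w_2$ and $z=1+w_2$. The utility of Firm 1 per agent is
$$u(a)=1-\Big\langle\frac{y\rho}{z+a}+\lambda a\Big\rangle.$$
Under the UBA it equals $u_0=1-y/(z+w_1)-\lambda w_1$ on every network. We assume $u_0>0$.

**Definition 2** ([1]). The gain of targeting is $\mathrm{GoT}=(\max_{a\in\mathcal A}u(a)-u_0)/u_0$.

Winning the whole market at no cost would give the ceiling $\overline G=1/u_0-1$. We have
$$\mathrm{GoT}=\overline G-\frac S{u_0},\qquad S=\min_{a\in\mathcal A}\Big\langle\frac{y\rho}{z+a}+\lambda a\Big\rangle.\tag{2}$$

### D. Extremal formulation of the problem

We seek the smallest gap $\overline G-\mathrm{GoT}$ among admissible networks. Put
$$q=A/D,\qquad r=\min\{q,1/2\},\qquad \Theta=\sqrt{1+DT}\;e^{-r(1-r)DT}.$$

The function $2r\ln(1/r)+r-1$ increases on $(0,1/2]$ and vanishes at $r_0\approx0.2847$. For $r<r_0$, let $\kappa\in(0,1)$ solve $\kappa\ln(e/\kappa)=r$. The left side increases in $\kappa$, so $r^2<\kappa<r$. Thus $p=\ln r/\ln\kappa$ lies in $(1/2,1)$. Define
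$$\Psi=\begin{cases}\sqrt\Theta,& r\ge r_0,\\[1mm] (1+DT)^{-p/2}\,e^{-p(r-\kappa)DT},& r<r_0.\end{cases}$$

**Definition 3.** The *hierarchy* is the network in which agent 1 listens to nobody and, for $m\ge2$,
$$\Omega_{m,n}=D\cdot\operatorname{length}\big([r(m-1),rm]\cap[n-1,n]\big).$$

Its nonzero row sums equal $rD\le A$ and its column sums are at most $D$, so it is admissible. For $A\ge D/2$ it is the binary tree in which agent $m\ge2$ follows agent $\lceil m/2\rceil$ with weight $D/2$.

## III. Extremal analysis

We first reduce the gap to two averages of the AIP. We then bound these averages on all admissible networks and evaluate them on the hierarchy. By rescaling time, we take $D=1$ in all proofs.

### A. Reduction to the distribution of influence

Define
$$H=\langle\sqrt\rho\rangle^2,\qquad M=\langle\min\{\rho,\sqrt\rho\}\rangle.$$
The next lemma uses truncated versions of the square-root allocation rule of [1], [2].

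**Lemma 1.** If $\lambda=0$, then
$$\max\Big\{\frac{yH}{z+w_1},\frac y{z+b}\Big\}\le S\le\frac{yH}{w_1}+\frac yb.\tag{3}$$
If $\lambda>0$, then $S\asymp M+1/b$, with constants depending only on $\bar x,w_1,w_2,\lambda$.

*Proof.* In both cases, the cap and (1) give $S\ge y/(z+b)$. This is at least $c/b$ because $b\ge w_1$.

Let $\lambda=0$. The Cauchy–Schwarz inequality gives $H\le\langle\rho/(z+a)\rangle\langle z+a\rangle$, which proves the lower bound. For the upper bound, take $a_n=\min\{b,w_1\sqrt{\rho_n/H}\}$. This is feasible, and
$$\frac{\rho_n}{z+a_n}\le\frac{\rho_n}b+\frac{\sqrt{\rho_nH}}{w_1}.$$

Let $\lambda>0$. If $a_n\le z$, the term of agent $n$ in (2) is at least $y\rho_n/(2z)$. Otherwise it is at least $y\rho_n/(2a_n)+\lambda a_n\ge\sqrt{2\lambda y\rho_n}$. Hence $S\ge cM$.

Conversely, take $a_n=0$ if $\rho_n<1$, and $a_n=\min\{b,w_1\sqrt{\rho_n}\}$ otherwise. This is feasible since $\langle\sqrt\rho\rangle\le1$. The term of agent $n$ is $y\rho_n/z$ in the first case and at most $y\rho_n/b+(y/w_1+\lambda w_1)\sqrt{\rho_n}$ in the second. ∎

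A short argument already gives the right exponent for $H$, with an explicit constant.

**Proposition 1.** Every admissible network satisfies $H\ge e^{-r(1-r)DT}$. In particular, if $\lambda=0$, then
$$\mathrm{GoT}\le\overline G\,\big(1-e^{-r(1-r)DT}\big).$$

*Proof.* As a function of the horizon, the AIP satisfies $\dot\rho_n=\sum_m\Omega_{m,n}\rho_m-d_n\rho_n$. Let $f=\sqrt\rho$. Since $f_m^2/f_n\ge2rf_m-r^2f_n$,
$$2\frac{d}{dT}\sum_nf_n=\sum_{m,n}\Omega_{m,n}\Big(\frac{f_m^2}{f_n}-f_m\Big)\ge-(1-2r)\sum_md_mf_m-r^2\sum_nf_n.$$
Either $r=1/2$, or $d_m\le r$ for all $m$. In both cases the right side is at least $-r(1-r)\sum_nf_n$. Integrating from $T=0$ gives the first claim. The second follows from (2) and (3). ∎

### B. Limits on the concentration of influence

Proposition 1 misses the polynomial factor and does not give the sharp bound on $M$. For both, we show that the walk cannot reach a small set too quickly.

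Throughout this subsection, $D=1$ and $\alpha\in(0,1]$ is fixed. Constants, and the meaning of "large $T$", depend only on $q$ and $\alpha$. For $\beta>0$, define
$$s(\beta)=\max_{0<\delta\le q}\big(\delta-\delta^{1+\beta}\big).$$
The maximizer is $\delta_\beta=\min\{q,(1+\beta)^{-1/\beta}\}$, and $s'(\beta)=\delta_\beta^{1+\beta}\ln(1/\delta_\beta)>0$.

**Lemma 2.** We have $\eta:=s(\alpha)-\alpha s'(\alpha)>0$. Moreover, for all $\beta>0$,
$$s(\beta)\le s(\alpha)+s'(\alpha)(\beta-\alpha)-c\min\{|\beta-\alpha|,|\beta-\alpha|^2\}.\tag{4}$$

*Proof.* The function $h(\beta)=\ln(1+\beta)/\beta$ decreases from $1$ to $0$, and $\delta_\beta=\min\{q,e^{-h(\beta)}\}$. Hence $s'$ is continuous and has at most two smooth pieces.

On the piece where $\delta_\beta=q$, we have $q<1$ and $s''=-q^{1+\beta}\ln^2q<0$. On the other piece, $s'=he^{-h}/(1+\beta)$. The numerator decreases in $\beta$, so $s''\le-s'/(1+\beta)<0$.

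Thus $s'$ is strictly decreasing, and $|s'(\beta)-s'(\alpha)|\ge c\min\{1,|\beta-\alpha|\}$. Integration gives (4). Strict concavity and $s(0^+)=0$ give $\eta>0$. ∎

Next we study a single route of the walk. Let $\nu_1,\dots,\nu_J$ be positive rates, each at most $q$. Let $E_1,\dots,E_J$ be independent exponential variables of mean one. Put
$$Z_j=\sum_{i\le j}\frac{E_i}{\nu_i},\qquad F_j=\Pr(Z_j>T),\qquad v_j=\prod_{i\le j}\frac1{\nu_i},$$
with $F_0=0$ and $v_0=1$. We use two known facts.

- If $\delta$ is the geometric mean of the rates, then $F_J\ge\Pr(E_1+\dots+E_J>\delta T)$. See [10] and [11, eq. (1.4)].
- Convolutions of log-concave densities are log-concave, and so are their tail functions [12].

**Lemma 3.** There is a constant $c_1>0$ such that, for large $T$ and $|\ell-s'(\alpha)T|\le2\sqrt T$,
$$v_J\ge e^\ell\quad\Longrightarrow\quad F_J\ge\epsilon(\ell):=c_1T^{-1/2}e^{\alpha\ell-s(\alpha)T}.$$

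*Proof.* In this range $\ell\ge cT$, and $\epsilon(\ell)=e^{-\eta T+O(\sqrt T)}$ tends to zero. The geometric mean $\delta\le q$ satisfies $J\ln(1/\delta)\ge\ell$, so $\delta<1$. Put $\mu=\delta T$.

If $\mu\le J$, then $F_J\ge\Pr(E_1+\dots+E_J>J)$. These probabilities are positive and tend to $1/2$ as $J\to\infty$. They are therefore bounded away from zero, and the claim follows.

If $\mu>J$, define $\beta>0$ by $J/\mu=\delta^\beta$. A Poisson process of rate one has fewer than $J$ points in $[0,\mu]$ with probability at least $P_\mu(J-1)$. Using $J!\le e\sqrt J(J/e)^J$, we get
$$F_J\ge P_\mu(J-1)\ge\frac{\sqrt J}{e\mu}\Big(\frac\mu J\Big)^Je^{-(\mu-J)}.$$
Since $\delta^2\ln(1/\delta)\le1$, we have $\sqrt J/\mu\ge\sqrt\ell/T$. Also,
$$(\mu/J)^J=\delta^{-\beta J}\ge e^{\beta\ell},\qquad \mu-J=(\delta-\delta^{1+\beta})T\le s(\beta)T.$$
Therefore $F_J\ge cT^{-1/2}e^{\beta\ell-s(\beta)T}$. With $t=|\beta-\alpha|$, inequality (4) gives
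$$\big(\beta\ell-s(\beta)T\big)-\big(\alpha\ell-s(\alpha)T\big)\ge-2t\sqrt T+cT\min\{t,t^2\}.$$
The right side is at least $-1/c$ for $t\le1$. It is nonnegative for $t\ge1$ when $T$ is large. ∎

Lemma 3 bounds each $v_j$ along a route that is completed quickly. To obtain the correct polynomial factor, we need the same bound for their sum.

**Lemma 4.** For large $T$ and $|\ell-s'(\alpha)T|\le\sqrt T$,
$$F_J<\epsilon(\ell)\quad\Longrightarrow\quad\sum_{j=0}^Jv_j\le C_1e^\ell,$$
where $C_1$ does not depend on $J$ or on the rates.

*Proof.* Write $\epsilon=\epsilon(\ell)$. For every $j$ we have $F_j\le F_J<\epsilon$, so $v_j<e^\ell$ by Lemma 3. If $v_j\ge e^{\ell-\sqrt T}$, we can also apply Lemma 3 with $\ln v_j$ in place of $\ell$. Since $\alpha\le1$, this gives
$$F_j\ge\epsilon\,(v_je^{-\ell})^\alpha\ge\epsilon\,v_je^{-\ell}.$$
Thus, in all cases,
$$v_j\le e^\ell\big(F_j/\epsilon+e^{-\sqrt T}\big).\tag{5}$$

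For $j\ge1$, the density of $Z_j$ at $T$ is $\nu_j(F_j-F_{j-1})$. The function $t\mapsto\ln\Pr(Z_j>t)$ is concave and vanishes at $0$. Hence, for large $T$,
$$\frac{\nu_j(F_j-F_{j-1})}{F_j}\ge\frac{\ln(1/F_j)}T\ge\frac{\ln(1/\epsilon)}T\ge\frac\eta2.$$

Let $\mathcal J=\{j\ge1:\nu_j\le2\}$. For $j\in\mathcal J$ we obtain $F_j-F_{j-1}\ge\eta F_j/4$. Summing gives $\sum_{j\in\mathcal J}F_j\le4\epsilon/\eta$.

The same inequality gives $F_j\ge e^{\eta/4}F_{j-1}$ on $\mathcal J$. The first index in $\mathcal J$, if there is one, has $F_j\ge e^{-2T}$. As the $F_j$ are nondecreasing and at most one, $|\mathcal J|\le1+8T/\eta$. By (5),
$$\sum_{j\in\mathcal J}v_j\le e^\ell\Big(\frac4\eta+\Big(1+\frac{8T}\eta\Big)e^{-\sqrt T}\Big)\le Ce^\ell.$$

Every other index $j\ge1$ has $v_j\le v_{j-1}/2$. So $V=\sum_{j=0}^Jv_j$ satisfies $V\le1+Ce^\ell+V/2$, which proves the claim. ∎

We now pass from one route to an arbitrary network.

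**Lemma 5.** Let $T$ be large and $|\ell-s'(\alpha)T|\le\sqrt T$. In an admissible network, every set $\mathcal W$ of at most $Ne^{-\ell}/(2C_1)$ agents satisfies
$$\frac1N\sum_{n\notin\mathcal W}\rho_n\ge\frac{\epsilon(\ell)}2.$$

*Proof.* Call $(n_0,\dots,n_J)$, with $J\ge0$, a *route* if $n_0\in\mathcal W$, the other agents are outside $\mathcal W$, and $\Omega_{n_j,n_{j-1}}>0$ for all $j\ge1$. Agents may repeat. Give the route the rates $\nu_j=d_{n_j}$, and call it *fast* if $F_J<\epsilon(\ell)$.

Let the walk run for all time. The probability that it starts at $n_J$ and first reaches $\mathcal W$ by visiting $n_J,\dots,n_0$ in this order is
$$\frac1N\prod_{j=1}^J\frac{\Omega_{n_j,n_{j-1}}}{d_{n_j}}=\frac{v_J}N\prod_{j=1}^J\Omega_{n_j,n_{j-1}}.\tag{6}$$
Given this event, the hitting time of $\mathcal W$ has the law of $Z_J$.

Fix $n_0\in\mathcal W$. Start an auxiliary discrete chain at $n_0$. From $n$ it moves to $m\notin\mathcal W$ with probability $\Omega_{m,n}$, and it stops with the remaining probability. This is well defined because the column sums are at most one. The last product in (6) is the probability that its trajectory begins with $(n_0,\dots,n_J)$.

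The fast initial segments of a trajectory have consecutive lengths starting from zero, because $F_j$ is nondecreasing. By Lemma 4, their values $v_j$ sum to at most $C_1e^\ell$. Taking expectations, the sum of (6) over fast routes with this $n_0$ is at most $C_1e^\ell/N$.

The walk therefore reaches $\mathcal W$ by a fast route with probability at most $C_1e^\ell|\mathcal W|/N\le1/2$. Otherwise it takes a route that is not fast, or it never reaches $\mathcal W$. In either case, it avoids $\mathcal W$ up to time $T$ with conditional probability at least $\epsilon(\ell)$. ∎

**Proposition 2.** Let $\omega=(1+\alpha)s'(\alpha)-s(\alpha)$. For large $T$ and $0\le\ln\Lambda-\omega T\le\sqrt T/2$, every admissible network satisfies
$$\langle\min\{\rho,\Lambda\}\rangle\ge c\,\big(\Lambda^\alpha\,T^{-1/2}e^{-s(\alpha)T}\big)^{1/(1+\alpha)}.\tag{7}$$

*Proof.* Define $\ell$ by $e^{(1+\alpha)\ell}=\Lambda\sqrt T\,e^{s(\alpha)T}$. Then
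$$(1+\alpha)\big(\ell-s'(\alpha)T\big)=\ln\Lambda-\omega T+\tfrac12\ln T\in[0,\sqrt T],$$
and $\epsilon(\ell)=c_1\Lambda e^{-\ell}$. With $\mathcal W=\{n:\rho_n>\Lambda\}$,
$$\langle\min\{\rho,\Lambda\}\rangle=\frac{\Lambda|\mathcal W|}N+\frac1N\sum_{n\notin\mathcal W}\rho_n.$$
By Lemma 5, one of these two terms is at least $c\Lambda e^{-\ell}$. This is (7). ∎

### C. Performance of the hierarchy

**Proposition 3.** The hierarchy satisfies $H\le C(\Theta+1/N)$ and $M\le C(\Psi+N^{-1/2})$, where $C$ depends only on $r$.

*Proof.* Let $g_k=e^{-rT}T^k/k!$. In the hierarchy, the walk moves only to smaller indices, and every agent except the first has total rate $r$. Hence, for $n\ge2$,
$$\rho_n=\sum_{k\ge0}g_k\,(1_N^\top\Omega^k)_n,\qquad 0\le(1_N^\top\Omega^k)_n\le1.\tag{8}$$
If $\Omega_{m,n}>0$, then $n-1<rm$, and so $n-2\le r(m-2)$ because $r\le1/2$. It follows that at most $r^kN$ agents $n\ge3$ have $(1_N^\top\Omega^k)_n>0$.

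Let $\varphi(t)$ be either $\sqrt t$ or $\min\{t,\sqrt t\}$. Both functions are increasing and subadditive. Using (8) for $n\ge3$, and $\rho_1+\rho_2\le N$ for the first two agents, we obtain
$$\langle\varphi(\rho)\rangle\le\sqrt{2/N}+\sum_{k\ge0}r^k\varphi(g_k).\tag{9}$$

Take $\varphi(t)=\sqrt t$ and $\mu=r^2T$. Then $r^{2k}g_k=e^{-r(1-r)T}P_\mu(k)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_k\sqrt{P_\mu(k)}\Big)^2\le\sum_kP_\mu(k)\big(\mu+(k-\mu)^2\big)\sum_k\frac1{\mu+(k-\mu)^2}\le2\mu\Big(\frac1\mu+\frac\pi{\sqrt\mu}\Big).$$
This proves the bound on $H$. Since $M\le\sqrt H$, it also proves the bound on $M$ when $r\ge r_0$.

Now let $r<r_0$ and $\varphi(t)=\min\{t,\sqrt t\}$. Since $M\le1$, we may assume that $T$ is large. Let $k_*$ be the least $k$ with $g_k\ge1$. Stirling's formula and the definition of $\kappa$ give $k_*/T\to\kappa$. We split the sum in (9) at $k_*$.

- For $k<k_*$, the terms are $r^kg_k$, and the last is at most $r^{k_*-1}$. Lowering $k$ by one multiplies a term by $k/(rT)\le\kappa/r+o(1)$.
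- For $k\ge k_*$, the terms are at most $r^k\sqrt{g_k}$, and $g_{k_*}\le T/k_*\le C$. Raising $k$ by one multiplies this bound by $r\sqrt{T/(k+1)}\le r/\sqrt\kappa+o(1)$.

As $r^2<\kappa<r$, both parts are bounded by geometric series, and the sum is at most $Cr^{k_*}$. Finally, $r=\kappa^p$ and $\max_kP_\mu(k)\le C/\sqrt\mu$ give
$$r^{k_*}\le(\kappa^{k_*}g_{k_*})^p=\big(e^{-(r-\kappa)T}P_{\kappa T}(k_*)\big)^p\le C\Psi.\qquad∎$$

### D. Expressing the largest GoT

**Theorem 1.** For all $N\ge2$ and $T>0$, every admissible network satisfies
$$H\ge c\,(\Theta+1/N),\qquad M\ge c\,(\Psi+N^{-1/2}).$$
The hierarchy satisfies the reverse inequalities with $C$ in place of $c$. The constants depend only on $A/D$.

*Proof.* The claim on the hierarchy is Proposition 3. For any admissible network, (1) gives
$$\sqrt H\ge M\ge\big(\max_n\rho_n\big)^{-1/2}\ge\max\{N^{-1/2},e^{-T/2}\}.\tag{10}$$
This gives the terms in $N$ and settles bounded $T$. Assume now that $T$ is large.

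Take $\alpha=1$ in Proposition 2. Then $\delta_1=r$, $s(1)=r(1-r)$ and
$$\omega=r\big(2r\ln(1/r)+r-1\big).$$
On the interval $I=[e^{\omega T},e^{\omega T+\sqrt T/2}]$, inequality (7) gives
$$\int_I\langle\min\{\rho,\Lambda\}\rangle\frac{d\Lambda}{\Lambda^{3/2}}\ge c\,T^{-1/4}e^{-r(1-r)T/2}\int_I\frac{d\Lambda}\Lambda\ge c\sqrt\Theta.\tag{11}$$
For $t>0$, direct integration gives
$$\int_0^\infty\min\{t,\Lambda\}\frac{d\Lambda}{\Lambda^{3/2}}=4\sqrt t,\qquad\int_1^\infty\min\{t,\Lambda\}\frac{d\Lambda}{\Lambda^{3/2}}\le4\min\{t,\sqrt t\}.$$
The first relation and (11) yield $H\ge c\Theta$. If $r\ge r_0$, then $\omega\ge0$ and $I\subset[1,\infty)$, so the second relation yields $M\ge c\sqrt\Theta=c\Psi$.

If $r<r_0$, take $\alpha=1/p-1\in(0,1)$ instead. Since $q=r<1/e$, we have $\delta_\alpha=r$, and $r^{1+\alpha}=\kappa$. Hence
$$s(\alpha)=r-\kappa,\qquad\omega=\kappa\ln(1/\kappa)-(r-\kappa)=0.$$
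Proposition 2 applies with $\Lambda=1$ and gives
$$M\ge\langle\min\{\rho,1\}\rangle\ge c\,T^{-p/2}e^{-p(r-\kappa)T}\ge c\Psi.\qquad∎$$

**Theorem 2.** In the setting of Section II, put
$$\Delta=\begin{cases}\Theta+1/b,&\lambda=0,\\ \Psi+N^{-1/2}+1/b,&\lambda>0.\end{cases}$$
Every admissible network satisfies $\mathrm{GoT}\le\overline G-c\Delta$, and the hierarchy satisfies $\mathrm{GoT}\ge\overline G-C\Delta$. The constants depend only on $A/D,\bar x,w_1,w_2$ and $\lambda$. In particular, they do not depend on $N$, $T$ or $b$.

*Proof.* Combine (2), Lemma 1 and Theorem 1. When $\lambda=0$, the term $1/N$ is absorbed because $1/N\le w_1/b$. ∎

The term $1/b$ accounts for saturation: under a fixed cap, the gap stays bounded away from zero at all horizons.

## IV. Numerical performance analysis

Throughout this section, $A\ge D/2$.

### A. Hierarchies versus stars

Consider an admissible union of stars, in which leaders listen to nobody and followers listen only to their leader. A follower has $\rho_n\le1$, so a leader has $\dot\rho_n\le D$. Thus $\max_n\rho_n\le1+DT$. By (10) and Lemma 1, the gap is at least $c/(1+DT)$ when $\lambda=0$, and at least $c/\sqrt{1+DT}$ when $\lambda>0$.

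In the binary tree with $N=2^K$, a fraction $2^{-k-1}$ of the agents is at height $k<K$. As $K\to\infty$, formula (8) gives
$$H\to e^{-DT/2}\Bigg(\sum_{k\ge0}2^{-k-1}\Big(\sum_{j\le k}\frac{(DT)^j}{j!}\Big)^{1/2}\Bigg)^2.$$
The table lists rounded values of $H$. Smaller values favor the firm that targets.

| $DT$ | 10 | 20 | 40 |
|---|---|---|---|
| Lower bound for all admissible networks (Proposition 1) | 0.082 | 0.0067 | 0.000045 |
| Binary tree, large $N$ | 0.22 | 0.025 | 0.00024 |
| Lower bound for unions of stars | 0.091 | 0.048 | 0.024 |

### B. A symmetric market

Take $\bar x=1/2$, $w_1=w_2=1$, $\lambda=0$ and $b=N$. Then $\overline G=1$, and (3) reads
$$1-3(H+1/N)\le\mathrm{GoT}\le1-H.$$
At $DT=10$, no admissible network of any size gives a GoT above $0.92$. At $DT=40$, a large binary tree gives more than $0.999$, while no admissible union of stars exceeds $0.976$.

By Theorem 2, for small $\varepsilon$ and $N\ge C/\varepsilon$, the shortest horizon at which some admissible network gives $\mathrm{GoT}\ge1-\varepsilon$ satisfies
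$$DT=4\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon)+O(1).$$

## V. Conclusion

For a common initial opinion and bounded weighted degrees, we have determined up to constant factors how close the GoT of [1] can come to its ceiling. One hierarchy attains this order at every horizon, with or without an advertising price. If only audiences are bounded, it is the binary tree, so cycles and heterogeneous weights can reduce the gap by no more than a constant factor. The optimal constants remain open, as does the corresponding question for the repeated campaigns of [5].

## References

[1] V. S. Varma, I.-C. Morărescu, S. Lasaulce, and S. Martin, "Marketing resource allocation in duopolies over social networks," *IEEE Control Systems Letters*, vol. 2, no. 4, pp. 593–598, 2018; arXiv:2011.08553.

[2] L. Friedman, "Game-theory models in the allocation of advertising expenditures," *Operations Research*, vol. 6, no. 5, pp. 699–709, 1958.

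[3] A. M. Masucci and A. Silva, "Strategic resource allocation for competitive influence in social networks," in *Proc. 52nd Allerton Conference*, 2014, pp. 951–958.

[4] K. Bimpikis, A. Ozdaglar, and E. Yildiz, "Competitive targeted advertising over networks," *Operations Research*, vol. 64, no. 3, 2016.

[5] V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morărescu, "Allocating marketing resources over social networks: A long-term analysis," arXiv:2011.09268.

[6] M. Brede, V. Restocchi, and S. Stein, "Effects of time horizons on influence maximization in the voter dynamics," arXiv:1810.02739.

[7] M. Akbarpour, S. Malladi, and A. Saberi, "Diffusion, seeding, and the value of network information," in *Proc. ACM Conference on Economics and Computation*, 2018.

[8] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian, "Seeding with costly network information," arXiv:1905.04325.

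[9] F. Bullo, F. Fagnani, and B. Franci, "Finite-time influence systems and the wisdom of crowd effect," *SIAM Journal on Control and Optimization*, vol. 58, no. 2, 2020; arXiv:1902.03827.

[10] J.-L. Bon and E. Păltănea, "Ordering properties of convolutions of exponential random variables," *Lifetime Data Analysis*, vol. 5, pp. 185–192, 1999.

[11] Y. Yu, "Some stochastic inequalities for weighted sums," *Bernoulli*, vol. 17, no. 3, pp. 1044–1053, 2011.

[12] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.
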